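# NEARLY OPTIMAL EVALUATION COMPLEXITY OF BLOCK SEPARABLE MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*In this paper, we determine, up to logarithmic factors, how many operator evaluations are needed to solve a block separable monotone variational inequality. The feasible set is a known compact convex subset of $\mathbb R^n$ of diameter at most $R$. The operator is the sum of a known continuous monotone operator and an unknown monotone $L$-Lipschitz operator acting separately on blocks of $d$ variables, where $d$ is fixed. Put $\kappa=LR^2/\varepsilon$. We propose a randomized projection method that reaches Minty gap $\varepsilon$, with probability at least $3/4$, after $O(\kappa^{(d-1)/(d+1)}\log\kappa\,\log(n\kappa))$ evaluations. The classical extragradient bound is of order $\kappa$. For $d\ge2$ and $n\ge\kappa^3$, we prove that every method with this success probability needs $\Omega((\kappa/\log\kappa)^{(d-1)/(d+1)})$ evaluations in the worst case. Only evaluations are counted, and they may be made outside the feasible set.*

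**Keywords:** variational inequality, block separable operator, acceleration, evaluation complexity, lower bound

**MSC2020:** 47H05, 65K15, 68Q17, 68W20, 90C60

## 1. Introduction

Given a nonempty compact convex set $C\subset\mathbb R^n$ and a continuous monotone operator $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.$$

The accuracy of a point $x\in C$ is measured by the Minty gap

$$\operatorname{Gap}(x)=\max_{y\in C}\langle F(y),x-y\rangle,$$

which is nonnegative and vanishes exactly at the solutions.

The basic algorithm is the extragradient method of Korpelevich [12]:

$$\begin{cases}y_t=P_C(x_t-\lambda F(x_t)),\\ x_{t+1}=P_C(x_t-\lambda F(y_t)).\end{cases}$$

Let $F$ be $L$-Lipschitz continuous, let $C$ have diameter at most $R$, and put $\kappa=LR^2/\varepsilon$. Nemirovski [15] showed that the averages of the $y_t$ reach gap $\varepsilon$ after $O(\kappa)$ evaluations of $F$.

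Censor et al. [5] replaced the second projection by one onto a half-space. Later variants seek greater speed by reusing earlier information, through two inertial steps [21] or a conjugate gradient direction [3]. Zhang, Yu and Yao [23] combined these devices for quasi-monotone operators. Their prediction step is

$$\begin{cases}w_t=u_t+p(u_t-u_{t-1}),\\ v_{t+1}=-F(w_t)+\beta_tv_t,\\ y_t=P_C(w_t+\lambda_tv_{t+1}).\end{cases}$$

Their evidence for acceleration consists of iteration counts on two structured problems. In the first, the operator is linear apart from a term acting on each coordinate separately. This leads to a basic question: *how much can any use of earlier operator values accelerate the solution of such a problem?*

Without structure, no deterministic method improves on the order $\kappa$ in high dimension [17, 19]; see [22] for higher-order oracles. However, the hard operators of [17, 19] are affine. An affine operator acting separately on blocks of $d$ variables is determined by $d+1$ evaluations, so these bounds do not answer the question.

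Other known methods pay for the dimension or concern minimization. Cutting plane methods [1, 16] have a logarithmic dependence on $1/\varepsilon$, but their evaluation bounds grow polynomially with $n$. Hochbaum and Shanthikumar [11] minimized separable convex functions over polyhedra using grids whose size depends on $n$ and on the subdeterminants of the constraints. Dong et al. [9] minimized sums of low-dimensional convex functions with a nearly linear number of successive calls to individual summands.

Motivated by [23], we consider $F=G+\Phi$, where $G$ is known and monotone, and $\Phi$ is unknown, monotone, $L$-Lipschitz continuous and acts separately on blocks of $d$ variables. The first test problem of [23] has $d=1$. Network equilibrium with $d$ user classes [8] has this form when the costs on each link are a monotone Lipschitz function of the $d$ flows on that link.

Let $\mathcal N$ be the least number of evaluations that guarantees gap $\varepsilon$ with probability at least $3/4$ on all such problems in $\mathbb R^n$. For fixed $d\ge2$, large $\kappa$ and $n\ge\kappa^3$, we prove

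$$a_d\Big(\frac{\kappa}{\log\kappa}\Big)^{\frac{d-1}{d+1}}\le\mathcal N\le A_d\,\kappa^{\frac{d-1}{d+1}}\log\kappa\,\log(n\kappa).$$

The upper bound (Theorem 4.1) holds for all $d\ge1$ and all $n$. The lower bound (Theorem 5.1) holds already for $G=0$, and allows unlimited memory and computation. It therefore covers every inertial or conjugate gradient rule. Thus polylogarithmically many evaluations suffice in general exactly when $d=1$. For pairs of variables the optimal exponent is $1/3$, and for triples it is $1/2$.

The upper bound draws on accuracy certificates [16], enlargements of monotone operators [4], multiplicative weights [13] and label efficient prediction [6]. Its grid estimate is analogous to Dudley's approximation of convex bodies [10]. The lower bound draws on the homogenization of Andersen and Ye [2], secret sharing by linear codes [14], pointer chasing [18] and tabulation hashing [20].

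## 2. Preliminaries

This section collects the notation and auxiliary facts. Let $n=md$ and write $x=(x_1,\dots,x_m)$ with $x_i\in\mathbb R^d$. The Euclidean norm is $|\cdot|$ on a block and $\|\cdot\|$ elsewhere, and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ depend only on $d$.

**Definition 2.1.** *An operator $\Phi:\mathbb R^n\to\mathbb R^n$ is called*

(i) *monotone, if $\langle\Phi(y)-\Phi(x),y-x\rangle\ge0$ for all $x,y$;*

(ii) *quasi-monotone, if $\langle\Phi(x),y-x\rangle>0$ implies $\langle\Phi(y),y-x\rangle\ge0$;*

(iii) *$d$-block separable, if $\Phi(x)=(\Phi_1(x_1),\dots,\Phi_m(x_m))$ with $\Phi_i:\mathbb R^d\to\mathbb R^d$.*

For pairs $p=(a,b)$ and $p'=(a',b')$ in $\mathbb R^d\times\mathbb R^d$, put

$$[p,p']=\langle b-b',a-a'\rangle.$$

**Lemma 2.1** ([24])**.** *Let $C$ have diameter at most $1$, and let $x_0\in C$, $\|h_t\|\le K$ and $x_{t+1}=P_C(x_t-h_t/(K\sqrt N))$. Then*

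$$\frac1N\sum_{t=0}^{N-1}\langle h_t,x_t-x\rangle\le\frac K{\sqrt N},\quad\forall x\in C.$$

**Lemma 2.2** (cf. [4])**.** *Let $s,z$ be independent, finitely supported random pairs whose first components have the same mean. Let $s',z'$ be independent copies. Then*

$$\mathbb E[s,z]=\tfrac12\mathbb E[s,s']+\tfrac12\mathbb E[z,z'].$$

*Proof.* Write $s=(a_s,b_s)$ and $z=(a_z,b_z)$, with common first mean $\bar a$. Both sides equal $\mathbb E\langle b_s,a_s-\bar a\rangle+\mathbb E\langle b_z,a_z-\bar a\rangle$. □

**Lemma 2.3.** *For every even $q\ge64$ there is a linear code $\mathcal C\subset\mathbb F_2^q$ such that distinct words differ in more than $q/10$ coordinates, and any set of at most $q/10$ coordinates of a uniformly random word is uniformly distributed.*

*Proof.* We use the Gilbert–Varshamov argument. A random subspace of dimension $q/2$ contains a given nonzero vector with probability at most $2^{-q/2}$, and so does its dual. At most $2^{0.47q}$ vectors have weight at most $q/10$. Since $2\cdot2^{-0.03q}<1$, some subspace and its dual contain no nonzero vector of such weight. These two properties give the two assertions. □

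The next lemma, essentially due to Crouzeix and Hassouni, relates our setting to the hypotheses of [23].

**Lemma 2.4** ([7])**.** *Let $\Phi$ be $d$-block separable, Lipschitz continuous and quasi-monotone on $\mathbb R^n$. If at least two blocks are not identically zero, then $\Phi$ is monotone.*

*Proof.* Otherwise, some function $f(s)=\langle\Phi_i(a+su),u\rangle$ has $f'(s_0)<0$ at some $s_0$. Choose $j\ne i$ and $g(t)=\langle\Phi_j(b+tv),v\rangle$ with $g(0)>0$. The map $(s,t)\mapsto(f(s),g(t))$ is quasi-monotone, and its value at $(s_0,t)$ is orthogonal to $(g(t),-f(s_0))$. Differentiating in this direction gives

$$f'(s_0)g(t)^2+g'(t)f(s_0)^2\ge0$$

for almost every $t$. Hence $f(s_0)\ne0$ and $g'\ge cg^2$ almost everywhere, for some $c>0$. On $[0,\infty)$ we then have $g>0$ and $(1/g)'\le-c$, which is impossible. □

## 3. Proposed Algorithm

We now specify the problem class and describe the method.

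**Assumption 3.1.**

(A1) The set $C\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $R$.

(A2) $F=G+\Phi$, where $G:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

(A3) $\Phi$ is $d$-block separable, monotone and $L$-Lipschitz continuous on $\mathbb R^n$.

(A4) A method knows $C,G,d,L,R$ and the target $\varepsilon$. It learns about $\Phi$ only by evaluating it, or equivalently $F$, at points of $\mathbb R^n$. It may use randomness and must return a point of $C$.

Let $\kappa=LR^2/\varepsilon\ge2$. After translating and rescaling, we may assume that $0\in C$, $L=R=1$ and $\varepsilon=1/\kappa$. Using one evaluation, we move the constant $\Phi(0)$ into $G$, so that $\Phi(0)=0$. Put

$$D=[-1,1]^d,\qquad Y=\{b\in\mathbb R^d:|b|\le\sqrt d\},\qquad\Gamma_i=\{(a,\Phi_i(a)):a\in D\}.$$

Then $C\subset D^m$ and $\Gamma_i\subset D\times Y$. Set

$$\mu=\frac1{25\kappa},\quad\gamma=\frac\mu{8m},\quad k=\lceil\mu^{-1/(d+1)}\rceil,\quad\omega=\frac{4d}{k^2},\quad I=\lceil\log_2(1/\mu)\rceil.$$

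Note that $\mu\le\omega$. We use two finite sets.

- The set $\mathcal E\subset D\times Y$ is a $\gamma/(8\sqrt d)$-net of $D\times Y$ with $|\mathcal E|=O(\gamma^{-2d})$. Its elements are candidates for points of $\Gamma_i$.
- Let $\sigma_j=2(8/9)^j$, and let $J$ be the least index with $8d\sigma_J^2\le\gamma$. For $0\le j\le J$, divide each facet of the cube $[-\sigma_j,\sigma_j]^d$ into $k^{d-1}$ equal cubical cells. The set $Z$ consists of the vertices of all these cells, so $|Z|=O(k^{d-1}\log(1/\gamma))$.

The remaining parameters are

$$\Lambda=\log(8mI|\mathcal E|),\qquad T=\frac{2\Lambda\omega}\mu,\qquad\lambda=8\mu T=16\Lambda\omega,$$

$$K=\max_{x\in C}\|G(x)\|+\sqrt n+\lambda,\qquad N=\Big\lceil\max\Big\{\frac{K^2}{\mu^2},\frac{6dT}\gamma\Big\}\Big\rceil,\qquad\tau=\frac TN.$$

A bar over a quantity indexed by $t$ denotes its average over $t=0,\dots,N-1$.

The method maintains a centre $c\in C$ and functions

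$$Q_i(a,b)=\langle b,a-c_i\rangle+\mu|a|^2+\langle v_i,a\rangle+\alpha_i,\qquad|v_i|\le3\sqrt d.\tag{1}$$

With $e_i=Q_i(c_i,0)$, we define

$$\Psi_i(p,p')=[p,p']+\tfrac14\big(Q_i(p)+Q_i(p')\big)+\tfrac1{16}e_i+4\gamma.\tag{2}$$

**Algorithm 3.1.** Choose $c\in C$ with $\langle G(c),c-x\rangle\le1$ for all $x\in C$. Evaluate $\Phi(c)$ and set

$$Q_i(a,b)=\langle b-\Phi_i(c_i),a-c_i\rangle+\mu|a-c_i|^2.$$

Perform the following phase $I$ times, and then return $c$.

*Step 1.* For each $z\in Z$, evaluate $\Phi$ at the point whose $i$th block is $P_D(c_i+z)$. Let $\Sigma_i\subset\Gamma_i$ be the set of pairs obtained in block $i$. For $p'\in\mathcal E$, set $W_{0,i}(p')=1$ if

$$Q_i(p')\ge-\gamma\quad\text{and}\quad[p',p]\ge-\gamma,\quad\forall p\in\Sigma_i,\tag{3}$$

and set $W_{0,i}(p')=0$ otherwise. Put $x_0=c$ and $r_0=0\in\mathbb R^m$.

*Step 2.* For $t=0,\dots,N-1$, do the following. In each block put $\xi_{t,i}=(|x_{t,i}-c_i|-r_{t,i})_+$ and, for $p'=(a',b')$,

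$$\ell_{t,i}(b,p')=\frac{\big(-\Psi_i((x_{t,i},b),p')-2\omega\xi_{t,i}^2\big)_+}{\omega\big(2r_{t,i}^2+|a'-c_i|^2\big)+\gamma}.\tag{4}$$

Compute

$$\begin{cases}y_{t,i}\in\arg\min_{b\in Y}\sum_{p'\in\mathcal E}W_{t,i}(p')\,\ell_{t,i}(b,p'),\\ g_t=y_t+G(x_t),\\ x_{t+1}=P_C\big(x_t-(g_t+\nabla\phi_t(x_t))/(K\sqrt N)\big),\\ r_{t+1}=r_t+\tau\xi_t,\\ W_{t+1,i}(p')=W_{t,i}(p')\big(1+\tau\ell_{t,i}(y_{t,i},p')\big),\end{cases}\tag{5}$$

where $\phi_t(x)=\frac\lambda2\sum_i(|x_i-c_i|-r_{t,i})_+^2$. Then, with probability $\tau$ and independently of the past, evaluate $\Phi(x_t)$ and set $W_{t+1,i}(p')=0$ for all $i$ and $p'$ such that

$$[(x_{t,i},\Phi_i(x_{t,i})),p']<-\gamma.\tag{6}$$

*Step 3.* Write $p_{t,i}=(x_{t,i},y_{t,i})$. Replace $c$ by $c^+=\frac45\overline{x_t}+\frac15c$, and replace $Q_i$ by

$$Q_i^+(p)=\tfrac45\Big(\overline{\Psi_i(p_{t,i},p)}+2\omega\overline{\xi_{t,i}^2}+2\mu r_{N,i}^2+\mu|a-c_i|^2+4\gamma\Big),\quad p=(a,b).\tag{7}$$

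If Step 2 would use more than $8IT$ evaluations over all phases, stop and return the current centre.

**Remark 3.1.** *The vector $y_t$ predicts $\Phi(x_t)$ from earlier evaluations, and $r_{t,i}$ records how far block $i$ has moved from the centre. The initial centre requires no evaluation, since any solution of the VIP for the known operator $G$ will do. Once it is chosen, and for fixed $d$, the method uses a number of projections, calls to $G$ and convex minimizations in $d$ variables that is polynomial in $n$, $\kappa$ and $K$.*

## 4. Convergence Analysis

Throughout this section, Assumption 3.1 holds with the above normalization. We call $(c,Q_1,\dots,Q_m)$ a *certificate of level $\delta$* if $c\in C$, the $Q_i$ have the form (1), and

$$Q_i(p)\ge0,\quad\forall p\in\Gamma_i,\ i=1,\dots,m,\tag{8}$$

$$\sum_iQ_i(x_i,y_i)\le\langle y+G(x),x-c\rangle+\delta,\quad\forall x\in C,\ y\in\mathbb R^n.\tag{9}$$

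Taking $y=\Phi(x)$ gives $\operatorname{Gap}(c)\le\delta$. Taking $x=c$ gives

$$e_i\ge0,\qquad\sum_ie_i\le\delta.\tag{10}$$

Lemmas 4.1–4.4 concern a complete phase that starts from a certificate of level $\delta$. The first lemma explains why grids of dimension $d-1$ are enough.

**Lemma 4.1.** *Let $p=(a,b)\in\Gamma_i$, and let $p'=(a',b')\in\mathcal E$ satisfy (3). Then*

$$\Psi_i(p,p')\ge-\omega\big(|a-c_i|^2+|a'-c_i|^2\big).$$

*Proof.* We omit the index $i$. With $p^0=(c,-v-2\mu c)$, formula (1) becomes

$$Q(p)=[p,p^0]+\mu|a-c|^2+e.\tag{11}$$

Put $h=\frac12(a+a')-c$ and $B=|a-c|^2+|a'-c|^2$. Then $|h|_\infty\le2$ and $|h|^2\le B/2$.

*Case A:* $|h|_\infty\ge\sigma_J$. Choose $\theta\in(8/9,1]$ with $\theta|h|_\infty=\sigma_j$ for some $j\le J$. Then $\theta h$ lies in a cell of side $2\sigma_j/k$ with vertices in $Z$.

*Case B:* $|h|_\infty<\sigma_J$. Take $\theta=1$, and use the cube $[-\sigma_J,\sigma_J]^d$ as the cell.

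Translate the cell by $c$ and intersect it with $D$. The resulting box contains $c+\theta h$, and its vertices are first components of pairs in $\Sigma$. Hence there is a random pair $z=(a_z,b_z)\in\Sigma$ with $\mathbb Ea_z=c+\theta h$. The variance $V=\mathbb E|a_z-\mathbb Ea_z|^2$ is at most $d\theta^2|h|^2/k^2$ in Case A, and at most $d\sigma_J^2$ in Case B. In both cases,

$$8V/\theta^2\le\omega B+\gamma.\tag{12}$$

By Lipschitz continuity, $\frac12\mathbb E[z,z']\le V$.

Let $s$ take the values $p,p',p^0$ with probabilities $\theta/2,\theta/2,1-\theta$. Its first component also has mean $c+\theta h$, so Lemma 2.2 gives

$$\mathbb E[s,z]\le\frac{\theta^2}4[p,p']+\frac{\theta(1-\theta)}2\big([p,p^0]+[p',p^0]\big)+V.$$

On the other hand, $[p,z]\ge0$, $[p',z]\ge-\gamma$ and $Q(z)\ge0$. By (11),

$$\mathbb E[s,z]\ge-\frac{\theta\gamma}2-(1-\theta)\big(e+\mu\theta^2|h|^2+\mu V\big).$$

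We compare the two bounds, using $\theta^2|h|^2\le\theta B/2$, $\mu\le1$ and (11). This yields

$$\frac{\theta^2}4[p,p']+\frac{\theta(1-\theta)}2\big(Q(p)+Q(p')\big)+(1-\theta)^2e+2V+\frac{\theta\gamma}2\ge0.$$

Put $\eta=(1-\theta)/\theta\le1/8$. Multiplying by $4/\theta^2$ and using (12), we get

$$[p,p']+2\eta\big(Q(p)+Q(p')\big)+4\eta^2e+\omega B+\tfrac{13}4\gamma\ge0.$$

Since $e\ge0$ and $Q(p)+Q(p')\ge-\gamma$, replacing $\eta$ by $1/8$ lowers the left side by at most $\gamma/4$. The assertion follows from (2). □

**Lemma 4.2.** *With probability at least $1-1/(8I)$, we have $Q_i^+\ge0$ on $\Gamma_i$ for every $i$.*

*Proof.* Fix $i$ and omit it from the notation. Let $b_t$ be the true value of this block at step $t$. Let $\mathcal B_t$ be the set of candidates satisfying (6), whether or not an evaluation is made.

Consider $p'$ with $W_t(p')>0$. It satisfies (3). Since $|x_t-c|^2\le2r_t^2+2\xi_t^2$, Lemma 4.1 gives $\ell_t(b_t,p')\le1$. If $p'\notin\mathcal B_t$, then $\Psi((x_t,b_t),p')\ge-\gamma-\gamma/4+4\gamma>0$, so $\ell_t(b_t,p')=0$. By the choice of $y_t$,

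$$\sum_{p'}W_t(p')\ell_t(y_t,p')\le\sum_{p'}W_t(p')\ell_t(b_t,p')\le\sum_{p'\in\mathcal B_t}W_t(p').\tag{13}$$

Given the past, the expected total weight after step $t$ is

$$\sum_{p'}W_t(p')\big(1+\tau\ell_t(y_t,p')\big)\big(1-\tau\mathbf 1_{\mathcal B_t}(p')\big).$$

By (13), this is at most $\sum_{p'}W_t(p')$. Thus $\mathbb E\sum_{p'}W_N(p')\le|\mathcal E|$. By Markov's inequality, with probability at least $1-1/(8I)$, the final total weight is at most $e^\Lambda$ in every block. Assume that this event occurs.

Let $p\in\Gamma$, and choose $p'=(a',b')\in\mathcal E$ within distance $\gamma/(8\sqrt d)$ of $p$. On $D\times Y$, the functions $Q$, $(a,b)\mapsto|a-c|^2$ and $[\,\cdot\,,z]$, for $z\in D\times Y$, are $8\sqrt d$-Lipschitz. Their values at $p$ and $p'$ therefore differ by at most $\gamma$. In particular, $p'$ satisfies (3) and never satisfies (6). Consequently,

$$\prod_{t=0}^{N-1}\big(1+\tau\ell_t(y_t,p')\big)\le e^\Lambda.$$

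The function $b\mapsto\Psi((x_t,b),p')$ is affine, with gradient of norm at most $\frac52\sqrt d$, and $|y_t-b_t|\le2\sqrt d$. Hence $\ell_t(y_t,p')\le1+5d/\gamma\le1/\tau$. Since $\log(1+u)\ge u/2$ on $[0,1]$, we obtain

$$\overline{\ell_t(y_t,p')}\le\frac{2\Lambda}T=\frac\mu\omega\le1.$$

As $r_t\le r_N$, definition (4) now gives

$$\overline{\Psi(p_t,p')}+2\omega\overline{\xi_t^2}+\mu\big(2r_N^2+|a'-c|^2\big)+\gamma\ge0.$$

Replacing $p'$ by $p$ changes the left side by at most $3\gamma$. By (7), $Q^+(p)\ge0$. □

**Lemma 4.3.** *For every $x\in C$,*

$$\overline{\langle g_t,x_t-x\rangle}+2\mu\|r_N\|^2+2\omega\overline{\|\xi_t\|^2}\le9\mu.$$

*Proof.* We have $\|y_t\|\le\sqrt n$ and $\|\nabla\phi_t(x_t)\|=\lambda\|\xi_t\|\le\lambda$. By Lemma 2.1,

$$\overline{\langle g_t+\nabla\phi_t(x_t),x_t-x\rangle}\le\mu.\tag{14}$$

Put $\rho_i=|x_i-c_i|$, so that $\|\rho\|\le1$. If $\xi_{t,i}>0$, then $|x_{t,i}-c_i|=r_{t,i}+\xi_{t,i}$. The Cauchy–Schwarz inequality in each block gives

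$$\begin{aligned}\langle\nabla\phi_t(x_t),x_t-x\rangle&\ge\lambda\langle\xi_t,r_t+\xi_t-\rho\rangle\\&=\frac\lambda{2\tau}\big(\|r_{t+1}-\rho\|^2-\|r_t-\rho\|^2\big)+\lambda\Big(1-\frac\tau2\Big)\|\xi_t\|^2.\end{aligned}$$

Now $\lambda/(2\tau N)=4\mu$ and $\lambda(1-\tau/2)\ge2\omega$. Moreover,

$$\|r_N-\rho\|^2-\|\rho\|^2\ge\|r_N\|^2-2\|r_N\|\ge\tfrac12\|r_N\|^2-2.$$

Averaging over $t$, we obtain

$$\overline{\langle\nabla\phi_t(x_t),x_t-x\rangle}\ge2\mu\|r_N\|^2-8\mu+2\omega\overline{\|\xi_t\|^2}.$$

Together with (14), this proves the lemma. □

**Lemma 4.4.** *With probability at least $1-1/(8I)$, the phase ends with a certificate of level $\delta/2+11\mu$.*

*Proof.* Clearly $c^+\in C$. Expanding (7) shows that $Q_i^+$ has the form (1) with centre $c^+$ and

$$v_i^+=\tfrac45\big(-\overline{y_{t,i}}+\tfrac14v_i-2\mu c_i\big),\qquad|v_i^+|\le\tfrac45\big(1+\tfrac34+2\big)\sqrt d=3\sqrt d.$$

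Lemma 4.2 gives (8). To verify (9), let $x\in C$ and $y\in\mathbb R^n$. Since $G$ is monotone,

$$\sum_i[p_{t,i},(x_i,y_i)]\le\langle y+G(x),x-x_t\rangle+\langle g_t,x_t-x\rangle.$$

By (9) at $(x_t,y_t)$, and by Lemma 4.3 with $x=c$,

$$\sum_i\overline{Q_i(p_{t,i})}\le\overline{\langle g_t,x_t-c\rangle}+\delta\le9\mu+\delta.$$

We sum (7) over $i$ and use these two estimates, together with (9), (10), $\|x-c\|\le1$ and $8m\gamma=\mu$. This gives

$$\begin{aligned}\tfrac54\sum_iQ_i^+(x_i,y_i)\le{}&\tfrac54\langle y+G(x),x-c^+\rangle+\tfrac14(9\mu+\delta)+\tfrac14\delta+\tfrac1{16}\delta+2\mu\\&+\overline{\langle g_t,x_t-x\rangle}+2\mu\|r_N\|^2+2\omega\overline{\|\xi_t\|^2}.\end{aligned}$$

The last line is at most $9\mu$ by Lemma 4.3. Hence (9) holds with level

$$\tfrac45\big(\tfrac9{16}\delta+\tfrac{53}4\mu\big)\le\tfrac12\delta+11\mu.\qquad\square$$

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, $d\ge1$ and $\kappa=LR^2/\varepsilon\ge2$. Then Algorithm 3.1 makes at most*

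$$A_d\,\kappa^{\frac{d-1}{d+1}}\log\kappa\,\log(n\kappa)$$

*evaluations, where $A_d$ depends only on $d$. With probability at least $3/4$, it returns $c\in C$ with $\operatorname{Gap}(c)\le\varepsilon$.*

*Proof.* The initial functions $Q_i$ have the form (1) and satisfy (8). By the monotonicity of $G$, for $x\in C$ we have

$$\sum_iQ_i(x_i,y_i)\le\langle y+G(x),x-c\rangle+\langle G(c)+\Phi(c),c-x\rangle+\mu.$$

So they form a certificate of level $3$.

First ignore the stopping rule. By Lemma 4.4, with probability at least $7/8$ the last phase ends with a certificate of level at most

$$3\cdot2^{-I}+22\mu\le25\mu=\varepsilon.$$

The expected number of evaluations in Step 2, over all phases, is $IT$. By Markov's inequality, the stopping rule intervenes with probability at most $1/8$. This proves the accuracy claim.

The total number of evaluations is at most $2+I|Z|+8IT$. Here $I=O(\log\kappa)$ and $\Lambda=O(\log(n\kappa))$. Since $k^{d-1}$ and $\omega/\mu$ are both $O(\kappa^{(d-1)/(d+1)})$, the numbers $|Z|$ and $T$ are both $O(\kappa^{(d-1)/(d+1)}\log(n\kappa))$. □

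**Remark 4.1.** *The first test operator of [23] is $G+\Phi$ with $G(x_1,x_2)=(x_1+2x_2,-2x_1+x_2)$ and $\Phi_i(s)=s+\sin s$. For all problems of this type, that is, for $d=1$ in Assumption 3.1, Theorem 4.1 gives $O(\log\kappa\,\log(n\kappa))$ evaluations. No differentiability or strong monotonicity is required.*

## 5. Worst-Case Examples

We now construct problems on which no method can improve the exponent of Theorem 4.1. The parameters below are independent of those in Sections 3 and 4.

The solution will encode a path through a layered table. Each entry of the table is spread over many blocks, and an evaluation reads at most one bit from each block. The entries on the path cannot be located until the preceding layer has been read.

Fix $d\ge2$ and a budget of $T\ge1$ evaluations. Put $N=T+1$ and $k=\lceil\log_2(4N)\rceil$. Let $M$ be the least power of $2$ with $M\ge80T$, and set

$$w=\frac1{12\sqrt{d-1}\,\lceil M^{1/(d-1)}\rceil}.$$

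Let $q$ be the least power of $2$ with

$$qw^2\ge40Nk.\tag{15}$$

Then $q\ge5760Nk\ge M$. Since $k\le2N$, we also have $k\le\sqrt q/50$. Therefore

$$\ell:=k\log_2(Mq)\le2k\sqrt q\le q/20.\tag{16}$$

Let $\mathbb F_q$ be the field with $q$ elements, and fix $X\subset\mathbb F_q$ with $|X|=M$. From a cubic grid, choose points $\theta_u\in\mathbb R^{d-1}$, $u\in X$, with $|\theta_u|\le1/2$ and mutual distances at least $6w$. Fix a unit vector $e\in\mathbb R^{d-1}$.

**Example 5.1.** For $\sigma\in\{-1,1\}^X$, define

$$g_\sigma(\theta)=\theta-\sum_{u\in X}\sigma_u\min\{2w,(3w-|\theta-\theta_u|)_+\}\,e.$$

Define $\Phi_\sigma$ on $\mathbb R\times\mathbb R^{d-1}$ by

$$\Phi_\sigma(s,z)=\begin{cases}\big(-\langle z,g_\sigma(z/s)\rangle,\ s\,g_\sigma(z/s)\big),&\text{if }|z|<s,\\ (s-2|z|,\ z),&\text{otherwise.}\end{cases}$$

The first formula is the homogenization of [2]. Note that $\Phi_\sigma(0)=0$ and, for $|\theta'|<1$,

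$$\langle\Phi_\sigma(1,\theta'),(1,\theta)\rangle=\langle g_\sigma(\theta'),\theta-\theta'\rangle,\qquad g_\sigma(\theta_u+\sigma_uwe)=\theta_u-\sigma_uwe.\tag{17}$$

**Lemma 5.1.** *The operator $\Phi_\sigma$ is monotone and $8$-Lipschitz continuous on $\mathbb R^d$. Its value at a given point depends on at most one sign $\sigma_u$, where $u$ is determined by the point.*

*Proof.* The terms of the sum defining $g=g_\sigma$ are $1$-Lipschitz. They are nonzero only on disjoint open balls inside $\{|\theta|\le3/4\}$. This proves the last assertion. It also shows that the sum is $1$-Lipschitz, so $g$ is monotone and $2$-Lipschitz. Moreover, $|g|\le1$ on the unit ball, and $g(\theta)=\theta$ on the unit sphere. Hence $\Phi_\sigma$ is continuous.

On the cone $|z|<s$, we have $\Phi_\sigma(s,z)=s\varphi(z/s)$, where $\varphi(\theta)=(-\langle\theta,g(\theta)\rangle,g(\theta))$. On the unit ball, $|\varphi|\le\sqrt2$ and $\varphi$ is $4$-Lipschitz. Thus the derivative of $\Phi_\sigma$ has norm at most $\sqrt2+4\sqrt2<8$ almost everywhere on the cone. For $x=s(1,\theta)$ and $x'=s'(1,\theta')$ in the cone,

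$$\langle\Phi_\sigma(x)-\Phi_\sigma(x'),x-x'\rangle=ss'\langle g(\theta)-g(\theta'),\theta-\theta'\rangle\ge0.$$

The second formula defines a $3$-Lipschitz map on $\mathbb R^d$. It is monotone, because

$$(s-s')^2-2(s-s')(|z|-|z'|)+|z-z'|^2\ge0.$$

Every segment splits into at most three pieces, on each of which one formula applies. Both properties therefore hold on $\mathbb R^d$. □

**Example 5.2.** Call the elements of $\mathcal A=X\times\mathbb F_q$ *nodes*, and identify $\mathcal A^k$ with $\mathbb F_2^\ell$ by a fixed bijection. Take the code $\mathcal C$ of Lemma 2.3. The first $\ell$ bits of a word $f$ form its *address* $h(f)\in\mathcal A^k$. Label the other bits as $f(\alpha)$, $\alpha\in S$, where $S\subset\mathbb F_q$ has $q-\ell$ elements.

A *line* is a set $\{(u,\alpha u+\beta):u\in X\}$ with slope $\alpha\in S$ and $\beta\in\mathbb F_q$. Each node lies on one line of each slope. Two distinct nodes lie on at most one common line.

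A *table* is a pair $(t,l)$, where $1\le t\le N$ is its *layer* and $1\le l\le k$. For every table, every line and every $\nu\in\{-1,1\}$, we introduce one block of $d$ variables.

*The feasible set.* A *path* is an array $\pi=(\pi_{t,l})$ of words of $\mathcal C$, one for each table. Its states $a_t=(a_{t,1},\dots,a_{t,k})\in\mathcal A^k$ are defined by

$$a_1=0,\qquad a_{t+1}=\sum_{l=1}^kh(\pi_{t,l})\quad\text{in }\mathbb F_2^\ell.$$

We associate a point $x^\pi$ with each path. Consider the block of table $(t,l)$ belonging to a line of slope $\alpha$ and to the sign $\nu$. If the line contains the node $a_{t,l}=(u,v)$, this block of $x^\pi$ is

$$\big(1,\ \theta_u+\nu(-1)^{\pi_{t,l}(\alpha)}we\big).$$

Otherwise it is zero. Let $C$ be the convex hull of all $x^\pi$. Since $\|x^\pi\|^2\le4qNk$, its diameter is at most $R$, where $R^2=16qNk$.

*The operator.* Choose independent uniformly random words $f_{t,l,a}\in\mathcal C$, one for each table and each node. On the block just considered, let $\Phi$ act as $\Phi_\sigma$ with

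$$\sigma_u=\nu(-1)^{f_{t,l,a}(\alpha)},$$

where $a$ is the node of the line with first coordinate $u$. Take $G=0$. By Lemma 5.1, Assumption 3.1 holds with $L=8$. The set $C$ does not depend on the random words.

The *true path* $\pi^*$, with states $a_t^*$, is defined recursively by $\pi^*_{t,l}=f_{t,l,a^*_{t,l}}$.

**Lemma 5.2.** *Let $x=\sum_\pi\lambda_\pi x^\pi$ be a convex combination with $\operatorname{Gap}(x)\le qw^2/40$. Then $\lambda_{\pi^*}\ge3/4$.*

*Proof.* Write $x^*=x^{\pi^*}$. By (17), $\langle\Phi(x^*),x^*\rangle=0$. For a path $\pi$, let $\Delta_{t,l}$ be the contribution of table $(t,l)$ to $\langle\Phi(x^*),x^\pi\rangle$. Only blocks in which both points are nonzero contribute.

*Case A:* $a_{t,l}\ne a^*_{t,l}$. At most two blocks contribute. By (17), each contributes at least $-2$. Thus $\Delta_{t,l}\ge-4$.

*Case B:* $a_{t,l}=a^*_{t,l}=(u,v)$. Consider a contributing block, and let $\chi$ and $\chi^*$ be the signs multiplying $we$ in $x^\pi$ and $x^*$. Then $\chi^*=\sigma_u$, so by (17) the contribution is

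$$\langle\theta_u-\chi^*we,(\chi-\chi^*)we\rangle=w(\chi-\chi^*)\langle\theta_u,e\rangle+w^2(1-\chi\chi^*).$$

The first term cancels when we sum over $\nu$. Therefore

$$\Delta_{t,l}=4w^2\,\big|\{\alpha\in S:\pi_{t,l}(\alpha)\ne\pi^*_{t,l}(\alpha)\}\big|\ge0.$$

If the two words differ, Lemma 2.3 and (16) give $\Delta_{t,l}\ge qw^2/5$.

Suppose that $\pi\ne\pi^*$. In the first layer where their words differ, their states still agree. Hence, by (15),

$$\langle\Phi(x^*),x^\pi\rangle\ge qw^2/5-4Nk\ge qw^2/10.$$

It follows that

$$\operatorname{Gap}(x)\ge\langle\Phi(x^*),x-x^*\rangle\ge(1-\lambda_{\pi^*})\,qw^2/10,$$

which proves the assertion. □

**Lemma 5.3.** *A deterministic method making at most $T$ evaluations in Example 5.2 guesses $a^*_{N+1}$ correctly with probability at most $1/4$.*

*Proof.* We may assume that exactly $T$ evaluations are made. By Lemma 5.1, an evaluation depends on at most one bit of the random words for each block. The positions of these bits are determined by the query. We reveal the bits to the method. After evaluation $t$, we also reveal the words $\pi^*_{t,1},\dots,\pi^*_{t,k}$. Let $\mathcal H_t$ be the history at that time. It determines $a^*_{t+1}$.

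Call a node of a table *open* if more than $q/20$ bits of its word have been revealed, and *closed* otherwise. Conditioning on a history amounts to fixing certain bits of the words. So the words remain independent given $\mathcal H_t$. By Lemma 2.3 and (16), the address of the word at a closed node remains uniform.

Each table has at most $2q^2$ blocks. Hence the evaluations open at most

$$\frac{2q^2T}{q/20}=40qT\le\frac{|\mathcal A|}2\tag{18}$$

nodes of each table. The additional revelations up to time $t$ concern only layers $1,\dots,t$.

Let $E_t$ be the event that, at time $t$, the node $a^*_{t+1,l}$ is closed in table $(t+1,l)$ for at least one $l$. Clearly $E_0$ holds.

Let $1\le t\le T$, and condition on a history $\mathcal H_{t-1}$ for which $E_{t-1}$ holds. Then $a^*_{t+1}$ is a sum of independent addresses, at least one of which is uniform. So it is uniform on $\mathcal A^k$. The history also determines query $t$, and hence determines which nodes of layer $t+1$ will be open at time $t$. By (18), the conditional probability that $E_t$ fails is at most $2^{-k}$.

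Thus $E_T$ fails with probability at most $T2^{-k}$. On $E_T$, the state $a^*_{T+2}=a^*_{N+1}$ is uniform given $\mathcal H_T$. It is then guessed with probability $|\mathcal A|^{-k}\le2^{-k}$. The total probability of a correct guess is at most $N2^{-k}\le1/4$. □

**Theorem 5.1.** *For every $d\ge2$ there are constants $a_d,\kappa_d>0$ with the following property. Let $\kappa=LR^2/\varepsilon\ge\kappa_d$, and let $n\ge\kappa^3$ be a multiple of $d$. Then there is a polytope $C\subset\mathbb R^n$ of diameter at most $R$ such that, for every randomized method making at most*

$$a_d\Big(\frac\kappa{\log\kappa}\Big)^{\frac{d-1}{d+1}}$$

*evaluations, there is a $d$-block separable, monotone, $L$-Lipschitz operator $F$ on which the method returns $x\in C$ with $\operatorname{Gap}(x)\le\varepsilon$ with probability at most $1/4$.*

*Proof.* Let $T$ be the integer part of the stated bound. We have

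$$Nk/w^2=O\big(T^{(d+1)/(d-1)}\log(2T)\big).$$

Choosing first $a_d$ small and then $\kappa_d$ large, we can therefore ensure that $T\ge1$ and

$$5120\,Nk/w^2\le\kappa.\tag{19}$$

Then $q\le80Nk/w^2\le\kappa$. Since $w^2\le1/(144(d-1))$, inequality (15) gives $2dNk\le q$. So the dimension in Example 5.2 is at most $2dNkq^2\le q^3\le n$. We add zero blocks to reach dimension $n$.

The ratio $\operatorname{Gap}/(LR^2)$ is invariant under rescaling of the space and of the operator. We may thus take $L=8$ and $R^2=16qNk$. By (19),

$$\varepsilon=\frac{128\,qNk}\kappa\le\frac{qw^2}{40}.$$

Given the output of a deterministic method, write it as a convex combination of the points $x^\pi$ by a fixed rule. Guess the last state of a path of largest weight. By Lemma 5.2, this guess is correct whenever the output has gap at most $\varepsilon$. By Lemma 5.3, the method therefore succeeds with probability at most $1/4$ over the random words.

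For a randomized method, the same bound holds for each value of its random seed. Averaging over the seed shows that, for some fixed choice of the words, its probability of success is at most $1/4$. □

**Remark 5.1.** *The problems in Theorem 5.1 are monotone, Lipschitz continuous and finite-dimensional, with compact feasible sets. They therefore satisfy Assumption 3.1 of [23]. The method of [23] makes two evaluations per iteration, so Theorem 5.1 limits its speed for every choice of inertial, conjugate and step size parameters. Conversely, by Lemma 2.4, Theorem 4.1 applies with $G=0$ to every block separable operator that is Lipschitz continuous and quasi-monotone on $\mathbb R^n$ and has at least two nonzero blocks.*

## 6. Conclusion

We have studied monotone variational inequalities on known compact convex sets, where the unknown part of the operator is monotone, Lipschitz continuous and acts on blocks of a fixed size $d$. Up to factors logarithmic in $n$ and $\kappa=LR^2/\varepsilon$, the number of evaluations needed for Minty gap $\varepsilon$ is at most $\kappa^{(d-1)/(d+1)}$, and this exponent cannot be lowered when $d\ge2$ and $n\ge\kappa^3$. Earlier operator values thus give an exponential saving in the dependence on $\kappa$ for coordinatewise nonlinearities. For larger blocks, the saving is a factor of about $\kappa^{2/(d+1)}$.

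These results concern evaluations. Algorithm 3.1 does substantial work between them, its constants grow exponentially with $d$, and we make no claim about its practical speed. Operators with overlapping interactions, such as the second test problem of [23], are not covered by Theorem 4.1. It would be of interest to know whether a deterministic method with a short recurrence can attain the same exponent.
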